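# Order-Blind Distributions: When Additive Noise Reveals Nothing about Causal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise models (ANMs) with different causal orders can induce the same observational distribution while disagreeing on counterfactuals. The extreme case is a Gaussian distribution, which admits an ANM in every order. We determine all distributions with this property, for any number of variables, assuming three continuous derivatives and positive noise densities. Apart from independent blocks of one or two variables, there are exactly two kinds: Gaussian vectors, and log-ratios of independent gamma variables along the edges of a tree. We also prove that no other distribution comes close. If more than two thirds of the orders admit an ANM, then all of them do, and this constant is sharp in every dimension $d\ge3$. For the gamma trees we compute the Bayesian counterfactual posterior in closed form, which gives exact reference posteriors for nonlinear, non-Gaussian models of any size.

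## 1 Introduction

In a fully observed ANM, the observational distribution and a causal order determine each individual's counterfactual outcome. When the order is unknown, the remaining uncertainty depends on which orders the distribution allows. Han et al. (2026) express this uncertainty as a posterior over counterfactual outcomes and train a network, CAFE, to approximate it. They test it on a three-variable Gaussian distribution for which all six orders admit an ANM. This raises a question. Is total ambiguity about the order a Gaussian phenomenon, and how close to it can other distributions come?

Existing theory gives partial answers. For two variables, Hoyer et al. (2009) found a non-Gaussian reversible ANM, and Zhang and Hyvärinen (2009) listed the possible cases. For more variables, Peters et al. (2014) give sufficient conditions for identifiability. Rothenhäusler et al. (2018) describe all compatible orders when every model has Gaussian noise and mechanisms that are sums of univariate functions.

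However, these results do not describe the non-identifiable distributions when mechanisms and noise laws are both unrestricted. We work in that setting and make three contributions.

1. We construct non-Gaussian distributions that admit an ANM in all $d!$ orders, and we classify all distributions with this property (Sections 3.1 and 3.2).
2. We prove that the fraction of compatible orders is either $1$ or at most $2/3$, and that $2/3$ is attained (Section 3.3).
3. We derive the exact counterfactual posterior for the new family (Section 4).

Appendix A contains the proofs, and Appendix B discusses related work.

## 2 Problem Setup

**Notations.** Let $P$ be the law of $\mathbf V=(V_1,\dots,V_d)$. Its *blocks* are the parts of the finest partition of the variables into mutually independent groups. For $x\in\mathbb R^d$ we write $s_i=e^{x_i}$ and $s^a=\prod_i s_i^{a_i}$. Densities are always taken with respect to $dx$, even when written in terms of $s$. Gamma variables have unit scale.

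**Assumption 1 (Regular ANMs).** For some order $\pi$,
$$V_{\pi_k}=f_k(V_{\pi_1},\dots,V_{\pi_{k-1}})+U_k,\qquad k=1,\dots,d.$$
Each $f_k$ is $C^3$ and may ignore any of its arguments. The noises are mutually independent and have positive $C^3$ densities on $\mathbb R$.

**Compatible orders.** An order is *compatible* with $P$ if some model in that order satisfies Assumption 1 and induces $P$. Let $\rho(P)$ be the fraction of the $d!$ orders that are compatible. We call $P$ *order-blind*, or just *blind*, if $\rho(P)=1$. Faithfulness is not assumed.

An order is compatible exactly when its restriction to each block is compatible. Hence $\rho$ is multiplicative over blocks. It is also unchanged by invertible affine maps of individual coordinates.

**Counterfactual posterior.** Fix a treatment $T$ and an outcome $Y$ among the variables, a factual observation $\mathbf v$, and an intervention $\operatorname{do}(T=t)$. A compatible order determines its mechanisms up to additive constants, so it determines one counterfactual outcome $y^t_\pi$. Indexed by orders, the population posterior of Han et al. (2026) under a prior $\Pi$ is
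$$p^\star_\Pi(\,\cdot\mid \mathbf v,t,P)=\sum_{\pi\text{ compatible}}p_\Pi(\pi\mid P)\,\delta_{y^t_\pi}.\tag{1}$$

## 3 Order-Blind Distributions

### 3.1 Gamma forests

Take a forest with $d$ oriented edges, and write $e^+$ and $e^-$ for the head and tail of edge $e$. At most one vertex is designated the *ground*, and it carries the constant $\Gamma=1$. The other vertices carry independent variables $\Gamma_v\sim\operatorname{Gamma}(\alpha_v)$. The observed variables are
$$V_e=\log\Gamma_{e^+}-\log\Gamma_{e^-}.\tag{2}$$
We call their law a *gamma forest*, or a *gamma tree* if the forest is connected. The forest is not a causal graph: the observed variables are its edges.

For a vertex set $A$, put $\Gamma_A=1$ if $A$ contains the ground, and $\Gamma_A=\sum_{v\in A}\Gamma_v$ otherwise. Given an order of the edges, let $A_e$ and $B_e$ be the components of $e^+$ and $e^-$ when only the edges before $e$ are present.

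**Proposition 1 (Gamma forests are blind).** *For every order, the equations*
$$V_e=\log\frac{\Gamma_{e^+}}{\Gamma_{A_e}}-\log\frac{\Gamma_{e^-}}{\Gamma_{B_e}}+U_e,\qquad U_e=\log\frac{\Gamma_{A_e}}{\Gamma_{B_e}},\tag{3}$$
*form a model satisfying Assumption 1.*

If the edges of a grounded tree are ordered outward from the ground, (3) is linear with non-Gaussian noise. Such a model is identifiable among linear models (Shimizu et al., 2006). Once nonlinear competitors are allowed, its distribution excludes no order at all.

### 3.2 Classification

With two variables there are two further families, which we call *exceptional pairs*:
$$p\propto s_1^{a_1}s_2^{a_2}e^{-s_1-s_2-\theta s_1s_2},\qquad p\propto s_1^{a_1}s_2^{a_2}(1+s_1+s_2+\theta s_1s_2)^{-c}.\tag{4}$$
Here $a_1,a_2,\theta>0$. In the second family, also $a_1,a_2<c$ and $\theta\ne1$.

**Theorem 1 (Classification).** *For a law $P$ on $\mathbb R^d$ with $d\ge2$, the following are equivalent.*

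*(a) $P$ is order-blind.*

*(b) Every ordered pair of distinct variables forms the last two entries of some compatible order.*

*(c) $P$ has a positive $C^3$ density, and up to affine maps of individual coordinates each block is a single variable, an exceptional pair, a Gaussian vector, or a gamma tree.*

In particular, the parameter $\theta$ in (4) has no counterpart in blocks of three or more variables. Condition (b) shows that $d(d-1)$ suitably chosen orders force all $d!$.

The proof first shows that a non-Gaussian block has density $s^ae^{-Q(s)}$ or $s^aQ(s)^{-c}$, with $Q$ affine in each variable. Integrating out one variable then forces the monomials of $Q$ to form a tree.

### 3.3 A gap below total ambiguity

One might expect that, in high dimension, some distributions exclude only a small fraction of the orders. This never happens.

**Theorem 2 (Two-thirds gap).** *For every $d$ and every law $P$ on $\mathbb R^d$, either $\rho(P)=1$ or $\rho(P)\le2/3$. The value $2/3$ is attained for every $d\ge3$.*

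For three variables, five compatible orders therefore force the sixth. In any dimension and under any prior, a posterior on orders with entropy above $\log d!-\log\frac32$ can arise only from a distribution listed in Theorem 1.

The extremal example has three variables and allows exactly the orders in which $V_1$ is not last. No pair of variables has a fixed relative position in it. This cannot occur in the class of Rothenhäusler et al. (2018, Theorem 2.4), where the compatible orders are defined by pairwise precedence constraints.

## 4 Counterfactual Uncertainty under Order-Blindness

Suppose the prior draws a uniform order and, independently, a blind law. Then every order has weight $1/d!$ in (1).

Consider the gamma forest (2), so that $T$ and $Y$ are edges. Let $t_{\mathrm f}$ and $y$ be their factual values, and put $\Delta=t-t_{\mathrm f}$. For a subtree $H$ containing $T$, let $n_H$ count its other edges, and let $b_H$ count the edges with exactly one endpoint in $H$.

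Deleting $T$ splits $H$ into vertex sets $A\ni T^+$ and $B\ni T^-$. Set $\omega=1$ if $A$ contains the ground and $\omega=0$ if $B$ does. Otherwise set $\omega=\Gamma_A/(\Gamma_A+\Gamma_B)$, which is a function of $\mathbf v$. For a vertex $w$, define
$$h_H(w)=\Delta\,\mathbf 1\{w\in A\}-\log(1-\omega+\omega e^{\Delta})\,\mathbf 1\{w\in A\cup B\}.$$

**Proposition 2 (Exact posterior).** *With equal weights on orders,*
$$p^\star_\Pi(\,\cdot\mid\mathbf v,t,P)=\sum_{H\ni T}\frac{n_H!\,b_H!}{(n_H+b_H+1)!}\;\delta_{\,y+h_H(Y^+)-h_H(Y^-)}.$$
*In particular, the posterior does not depend on the shapes $\alpha_v$.*

**Six observationally equivalent nonlinear models.** Take an ungrounded star with three outward edges $(T,X,Y)$ and all shapes equal to one. This is the trivariate logistic law. For every permutation $\pi$, it is generated by
$$V_{\pi_k}=\log\Big(1+\sum_{r<k}e^{V_{\pi_r}}\Big)+U_k,\qquad \Pr(U_k>u)=(1+e^u)^{-k}.$$
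For $\mathbf v=(t_{\mathrm f},x,y)$, the counterfactual posterior is
$$\tfrac12\,\delta_y+\tfrac13\,\delta_{\,y+\log\frac{1+e^t}{1+e^{t_{\mathrm f}}}}+\tfrac16\,\delta_{\,y+\log\frac{1+e^x+e^t}{1+e^x+e^{t_{\mathrm f}}}}.$$
The weights match those of the Gaussian test in Han et al. (2026). There, the shifts are fixed multiples of $t-t_{\mathrm f}$. Here they are nonlinear, and one depends on the individual's covariate.

## 5 Conclusion

Additive noise either excludes at least one third of all causal orders or excludes none. In the second case, every block of three or more variables is Gaussian or a gamma tree. These results concern exact distributions under Assumption 1, so they do not cover discrete noise, bounded noise, or nonsmooth mechanisms. Proposition 2 uses the prior stated in Section 4, which differs from the training prior of CAFE. We make no empirical claim about that network.

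## A Proof

### A.1 Proof of Propositions 1 and 2

*Proof of Proposition 1.* Each ratio $\Gamma_v/\Gamma_w$ within a component is the exponential of a signed sum of that component's edges. So the first two terms of (3) are smooth functions of earlier variables.

Add the edges one at a time. We claim that the noises created so far and the totals of the current ungrounded components are mutually independent, and that these totals are gamma variables. Merging two ungrounded components replaces two independent gamma variables by their ratio and their sum. These are independent, and the sum is gamma. Merging with the grounded component turns one total into a noise. This proves the claim by induction. Every noise has a positive smooth density. ∎

*Proof of Proposition 2.* Fix an order, and let $H$ be the subtree on $A_T\cup B_T$. Multiply each $\Gamma_w$ by $e^{h_H(w)}$. This increases $T$ by $\Delta$ and preserves the ground value and $\Gamma_{A_T\cup B_T}$.

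For an earlier edge $e$, all vertices of $A_e\cup B_e$ receive the same factor, so $U_e$ is unchanged. For a later edge, each of $A_e$ and $B_e$ either contains $H$ or is disjoint from it, so $U_e$ is again unchanged. The rescaled values therefore give the counterfactual.

A given $H$ occurs exactly when its $n_H$ other edges precede $T$ and its $b_H$ boundary edges follow $T$. Under a uniform order, this event has the stated probability. ∎

**Density of a gamma tree.** Root the tree at a vertex $o$, taken to be the ground if there is one. Orient the edges away from $o$, and let $s^{[v]}$ be the product of the $s_e$ along the path from $o$ to $v$. Then $s^{[v]}=\Gamma_v/\Gamma_o$, and the density is proportional to
$$\prod_{v\ne o}(s^{[v]})^{\alpha_v}\exp\Big(-\sum_{v\ne o}s^{[v]}\Big)\qquad\text{or}\qquad\prod_{v\ne o}(s^{[v]})^{\alpha_v}\Big(\sum_v s^{[v]}\Big)^{-\sum_v\alpha_v}\tag{5}$$
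in the grounded and ungrounded cases respectively. For real exponents, these are gamma and Dirichlet integrands. They are integrable exactly when every $\alpha_v$ that appears is positive.

### A.2 Sinks and noise types

The induction for Theorem 2 requires covariates. A *family* is a positive $C^3$ function $p(x\mid z)$ on $\mathbb R^d\times\mathbb R^k$ that is a probability density in $x$ for every $z$. We allow $k=0$. Write $L=\log p$, with subscripts on $L$ denoting derivatives in $x$. Write $p_S$ for the marginal on $S$, and $p_{-i}$ for the marginal without $i$.

Coordinate $i$ is a *sink* of $p$ if
$$p(x\mid z)=p_{-i}(x_{-i}\mid z)\,\exp\nu_i\big(x_i-f_i(x_{-i},z)\big),$$
where $f_i,\nu_i\in C^3$ and $e^{\nu_i}$ is a density, called the *noise* of $i$. In that case $p_{-i}$ is again a family.

An order is compatible with a family if the coordinates can be removed as sinks, from last to first. For $k=0$ this agrees with Section 2. Marginals of a blind family are blind. For $k=0$, the blocks are the connected components of the graph that joins $i$ and $j$ when $L_{ij}\not\equiv0$.

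A law on $\mathbb R$ is *special* if it is an affine image of one of three standard types. Their scores (derivatives of the log-density) extend meromorphically to $\mathbb C$.

| Type | Standard density | Score |
|---|---|---|
| Gaussian | $e^{-u^2/2}$ | affine and nonconstant |
| log-gamma | $e^{au-e^u}$, $a>0$ | entire, bounded on a real half-line |
| logit-beta | $e^{au}(1+e^u)^{-c}$, $0<a<c$ | bounded on $\mathbb R$, with poles of residue $-c$ on one vertical line |

The types are therefore disjoint, and $c$ is an affine invariant.

**Lemma 1 (Counting poles).** *Consider a density proportional to*
$$\tau^ae^{-\gamma\tau}\prod_{r=1}^n(1+\theta_r\tau)^{-b_r},\qquad\tau=e^x,$$
*with $\gamma\ge0$, $b_r>0$, and distinct $\theta_r>0$. It determines $\gamma$ and the set $\{\theta_r\}$. It is never Gaussian. It is log-gamma only if $n=0$, and logit-beta only if $\gamma=0$ and $n=1$.*

*Proof.* On $\mathbb R$, the score is $-\gamma e^x$ plus a bounded function. The vertical lines that contain poles are exactly $\operatorname{Re}x=-\log\theta_r$. Compare with the table. ∎

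A polynomial is *multi-affine* if it is affine in each variable. If it is nonnegative on the positive orthant, its coefficients are nonnegative. Indeed, $Q_0+s_iQ_1\ge0$ for all $s_i>0$ gives $Q_0,Q_1\ge0$, and induction applies.

### A.3 Two variables

The next lemma is an explicit form of the classification of Zhang and Hyvärinen (2009). We include a proof because theirs is an outline and assumes that certain derivatives have only discrete zeros.

**Lemma 2 (Reversible pairs).** *Let $p$ be a density of two dependent variables, both of which are sinks. Then $p$ is Gaussian or, after multiplying the coordinates by nonzero constants, is proportional to $s^ae^{-Q}$ or $s^aQ^{-c}$. Here $c>0$, and $Q$ is multi-affine with nonnegative coefficients. The two noises are respectively both Gaussian, both log-gamma, or both logit-beta with invariant $c$.*

*Proof.* Write
$$L=\xi(x)+\nu(y-f(x))=\eta(y)+\mu(x-g(y)),$$
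$$K:=L_{xy}=-f'(x)\,\nu''(y-f(x))=-g'(y)\,\mu''(x-g(y)).$$
The functions $f$ and $g$ are nonconstant. Neither $\nu''$ nor $\mu''$ vanishes identically. Put $A(x)=-1/f'(x)$ and $B(y)=-1/g'(y)$ where these are defined. Then
$$L_{yy}=AK,\qquad L_{xx}=BK.\tag{6}$$

*Step 1: $A$ and $B$ are defined and analytic on $\mathbb R$.* Suppose $g'(y_0)\ne0$, and choose $x_0$ with $K(x_0,y_0)\ne0$. Near this point, (6) gives
$$B(u+f(x))=-\frac{\xi''(x)}{f'(x)}\frac1{\nu''(u)}+\frac{f''(x)}{f'(x)}\frac{\nu'(u)}{\nu''(u)}-f'(x).$$
So the small translates of $B$ near $y_0$ lie in one finite-dimensional function space. Their averages against smooth test functions form a subspace closed under differentiation. This subspace contains the translates themselves, as limits. Hence $B$ solves a linear differential equation with constant coefficients near $y_0$.

On each component of $\{g'\ne0\}$, the function $B$ is thus the restriction of an entire function. It cannot blow up at a finite endpoint, so the component is $\mathbb R$. The same argument applies to $A$.

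*Step 2: equations for $A$ and $B$.* Let $D=1-AB$. Differentiating (6) gives $K_y=A'K+AK_x$ and $K_x=B'K+BK_y$. Hence
$$DK_y=(A'+AB')K,\qquad DK_x=(B'+BA')K.\tag{7}$$
If $D\equiv0$, then $f$ and $g$ are affine with reciprocal slopes, and the two noises are affine functions of each other. Then $U=Y-f(X)$ is independent of both $X$ and $Y$. This is impossible, because the law of $Y$ given $U=u$ is that of $f(X)+u$. So $D\not\equiv0$.

If $A$ and $B$ are both constant, then (6) and (7) make the Hessian of $L$ constant, and $p$ is Gaussian. Assume from now on that they are not both constant. Equating the mixed derivatives of $\log|K|$ on the nonempty open set $\{DK\ne0\}$ gives
$$A''+B(A'^2-AA'')=B''+A(B'^2-BB'').\tag{8}$$
By analyticity, this holds everywhere. We claim that there are constants $q,r,\beta$ with
$$A''=\beta+qA,\quad A'^2=r+2\beta A+qA^2,\quad B''=\beta+rB,\quad B'^2=q+2\beta B+rB^2.\tag{9}$$

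Suppose both functions are nonconstant. Evaluating (8) at two points with different values of $B$ gives $A''=\beta+qA$ and $A'^2-AA''=r+\tilde\beta A$. Differentiating the resulting formula for $A'^2$ gives $\tilde\beta=\beta$. Substitution into (8) then gives the equations for $B$.

Suppose instead that $A$ is constant. Then (8) reads $DD_{yy}=D_y^2$, so $D=Ce^{\lambda y}$ with $C\lambda\ne0$. Now (9) holds with $(r,\beta,q)=\lambda^2(1,-1/A,1/A^2)$. The case of constant $B$ is symmetric. In all cases, the zeros of $D$ on each horizontal or vertical line are isolated.

*Step 3: the form of $K$.* Put $\Phi=|K|^{-1/2}$. Where $DK\ne0$, equations (7) and (9) give
$$\frac{\Phi_{yy}}{\Phi}=-\frac{2AB''D+A^2B'^2-A'^2}{4D^2}=\frac r4,\qquad\text{and likewise}\qquad\frac{\Phi_{xx}}{\Phi}=\frac q4.$$
Since $\Phi$ is $C^1$ where $K\ne0$, these equations extend across the isolated zeros of $D$ on each line. By Step 1, $K$ does not vanish identically on any horizontal or vertical line. Solutions of these linear equations cannot blow up at a finite point, so $K$ has no zeros.

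Positivity of $\Phi$ now gives $q,r\ge0$. If $r=0$, then $B$ is a polynomial of degree at most two, without real zeros, whose discriminant is $B'^2-2BB''=q\ge0$. So $B$ is constant, and (9) makes $A$ constant too, which we excluded. Hence $r>0$, and likewise $q>0$.

Rescale the coordinates so that $\Phi_{xx}=\Phi_{yy}=\Phi/4$. With $s_1=e^x$ and $s_2=e^y$, we get
$$K=\pm s_1s_2/R(s_1,s_2)^2,$$
where $R$ is multi-affine and positive on the positive quadrant.

*Step 4: integration.* We have $\partial_x\partial_y\log R=\kappa s_1s_2/R^2$, where $\kappa$ is the determinant of the $2\times2$ coefficient matrix of $R$.

If $\kappa\ne0$, then $L=-c\log R+\phi(x)+\psi(y)$ for some $c\neq0$. Equation (6) gives $\psi''(y)=C(x)s_2/R^2$ for some function $C$. The polynomials $R(s_1,\cdot)$ are not proportional for different $s_1$, so $\psi''=0$. Likewise $\phi''=0$. Integrability forces $c>0$.

If $\kappa=0$, then $R=R_1(s_1)R_2(s_2)$, and (6) gives $\nu''(y-f(x))=C(x)s_2/R_2^2$. Thus $y\mapsto s_2/R_2^2$ is proportional to a nontrivial translate of itself. This forces $R_2$ to be a monomial, since otherwise the function has a unique maximum. The same holds for $R_1$.

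After changing signs of coordinates, we then have $K=-\gamma s_1s_2$. Integrating with (6) gives
$$L=a_1x+a_2y-\gamma s_1s_2-\gamma_1s_1-\gamma_2s_2+\text{const}.$$
Integrability of all the conditional densities makes $\gamma,\gamma_1,\gamma_2$ nonnegative. In each case the noise types can be read from the density. ∎

### A.4 Proof of Theorem 1

**Lemma 3 (All coordinates are sinks).** *Let $p$ be a density with one block and $d\ge2$, in which every coordinate is a sink. Then all noises are special and have the same type, and the Hessian of $L$ is negative definite. In the Gaussian case $p$ is Gaussian. Otherwise, rescale the coordinates so that each noise is a translate of a standard density. Then*
$$p\propto s^ae^{-Q}\ \text{ with }Q(0)=0\quad(\text{gamma case}),\qquad\text{or}\qquad p\propto s^aQ^{-c}\quad(\text{beta case}).$$
*Here $a_i$ and $c$ are the parameters of the noises, and $Q$ is multi-affine with nonnegative coefficients.*

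*Let $M\subseteq\{0,1\}^d$ be the set of exponents of $Q$, with $0$ added in the gamma case. Then $M$ affinely spans $\mathbb R^d$. In the beta case, $L_{ij}\not\equiv0$ for all $i\ne j$.*

*Proof.* If $L_{ij}\not\equiv0$, this remains true on an open set of slices obtained by fixing the other coordinates. Almost every slice is integrable. By Lemma 2, the noises of $i$ and $j$ have the same special type, and the same $c$ in the beta case. There is one block, so this holds for all coordinates.

In the Gaussian case every $L_{ii}$ is constant, so $L$ is a polynomial. Integrability of almost every slice gives $L_{ij}^2\le L_{ii}L_{jj}$. Each $L_{ij}$ is thus a bounded polynomial, hence constant.

In the gamma case, $L-a\cdot x$ is affine and decreasing in each $s_i$. In the beta case, $(p/s^a)^{-1/c}$ is positive and affine in each $s_i$. This gives the stated forms and signs.

If $M$ lay in an affine hyperplane, $L$ would be affine along every line normal to it, and $p$ would not be integrable. So $M$ spans. The negative Hessian of $L$ is a positively weighted second-moment matrix of $M$ in the gamma case, and a positively weighted covariance matrix of $M$ in the beta case. It is therefore positive definite.

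In the beta case $Q$ is irreducible. Indeed, factors of a multi-affine polynomial use disjoint variables and would split the block. If $L_{ij}\equiv0$, then $Q\,\partial_i\partial_jQ=\partial_iQ\,\partial_jQ$, with derivatives taken in $s$. So $Q$ divides a nonzero polynomial of smaller degree, which is impossible. ∎

Write $Q=q_{00}+q_{10}s_i+q_{01}s_j+q_{11}s_is_j$, where the $q$'s are polynomials in the other variables. As a function of $x_j$, the marginal $p_{-i}$ is proportional to
$$s_j^{a_j}e^{-q_{01}s_j}(q_{10}+q_{11}s_j)^{-a_i}\qquad\text{or}\qquad s_j^{a_j}(q_{00}+q_{01}s_j)^{a_i-c}(q_{10}+q_{11}s_j)^{-a_i}\tag{10}$$
in the gamma and beta cases respectively. Both have the form in Lemma 1.

*Proof of Theorem 1.* Clearly (a) implies (b). Single variables and Gaussian vectors are blind, both coordinates of an exceptional pair are sinks, and Proposition 1 covers gamma trees. So (c) implies (a).

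Assume (b). It says that every coordinate is a sink of $p$ and of each $p_{-i}$ that contains it. This property passes to blocks. We may therefore assume that $p$ is a single non-Gaussian block with $d\ge2$, and apply Lemma 3. Say that $i$ and $j$ *cross* if $(\epsilon_i,\epsilon_j)$ takes all four values as $\epsilon$ ranges over $M$.

*Case 1: some pair $i,j$ crosses.* Then all the $q$'s in (10) are positive. In the beta case, $q_{00}q_{11}\ne q_{01}q_{10}$ somewhere, because $L_{ij}\not\equiv0$. By Lemma 1, the noise of $j$ in $p_{-i}$ is not special.

All coordinates of $p_{-i}$ are sinks, so Lemma 3 shows that $\{j\}$ is a block of $p_{-i}$. The normalized density (10) therefore does not depend on the remaining variables. By Lemma 1 and continuity, $q_{11}/q_{10}$ is constant. So is $q_{01}$ in the gamma case, and $q_{01}/q_{00}$ in the beta case.

Exchanging $i$ and $j$ shows that $q_{10}$, respectively $q_{10}/q_{00}$, is also constant. Hence $Q=q_{00}+\tilde Q(s_i,s_j)$ in the gamma case, and $Q=q_{00}\tilde Q(s_i,s_j)$ in the beta case. There is one block, so $d=2$. A translation gives (4).

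*Case 2: no pair crosses.* In the beta case, changing the sign of $x_i$ exchanges $0$ and $1$ in coordinate $i$ of $M$. So in both cases we may assume $0\in M$.

Put $M_i=\{\epsilon\in M:\epsilon_i=1\}$. These sets are nonempty and distinct, because $M$ spans. Any two are nested or disjoint, because the pattern $(0,0)$ occurs and no pair crosses. Let $\epsilon(i)$ be the indicator vector of $\{j:M_j\supseteq M_i\}$.

For nonzero $\epsilon\in M$, the sets $M_j$ that contain $\epsilon$ form a chain. If $M_i$ is the smallest, then $\epsilon=\epsilon(i)$. Thus
$$M\subseteq\{0,\epsilon(1),\dots,\epsilon(d)\},$$
and equality holds because $M$ spans.

Setting coordinate $i$ of $\epsilon(i)$ to zero gives another element of $M$. Join these two elements by an edge labelled $i$. The result is a tree on $M$, rooted at $0$, whose path monomials $s^{[v]}$ are the monomials $s^\epsilon$ with $\epsilon\in M$.

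The vectors $\epsilon(i)$ form a basis. A translation of $x$ therefore makes all coefficients of $Q$ equal to one, after dividing by the constant term in the beta case. For the same reason, $s^a$ is a product of real powers of the path monomials. The density now has the form (5), and integrability makes all shapes positive. ∎

### A.5 Removing covariates

**Lemma 4 (Pairs with covariates).** *Suppose $x$ and $y$ are sinks of the family $p(x,y\mid z)$, and $x$ is a sink of its marginal $p(x\mid z)$. Then*
$$p(x,y\mid z)=p^0\big(x-m_1(z),\,y-m_2(z)\big),$$
*with $m_1,m_2\in C^3$ and $p^0$ blind. In particular, the family is blind.*

*Proof.* After translating $x$ by a $C^3$ function of $z$, we have
$$L=\xi(x)+\nu(y-f(x,z))=\eta(y,z)+\mu(x-g(y,z)).$$
It suffices to show that $f_x$ does not depend on $z$. This is clear if $f_x\equiv0$. Otherwise Lemma 2, applied at one value of $z$, gives $\nu''<0$ and $\mu''<0$.

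Let $u_0$ be the mode of $\nu$. Evaluate $L_x$ and $L_{xx}$ at $y=f(x,z)+u_0$, and write $w=x-g(y,z)$. This gives
$$\xi'(x)=\mu'(w),\qquad \xi''(x)+f_x(x,z)^2\,\nu''(u_0)=\mu''(w).$$
The first equation determines $w$ from $x$. The second then shows that $f_x^2$ does not depend on $z$. By continuity, neither does $f_x$. ∎

**Lemma 5 (Blind families are translates).** *Suppose every coordinate is a sink of the family $p$ and of each $p_{-i}$ that contains it. Then $p(x\mid z)=p^0(x-m(z))$, with $m\in C^3$ and $p^0$ blind. In particular, the family is blind.*

*Proof.* For $d=1$ this is the definition. For $d\ge2$, Lemma 4 shows that the conditional density of $(x_i,x_j)$, given $z$ and the other coordinates, is always a translate of one density $p^{ij}$. So the blocks do not depend on $z$. For a block $\{i\}$, the mechanism $f_i$ depends only on $z$, and we take $m_i=f_i$.

Consider a larger block $I$. By Lemma 3, its log-density has a negative definite Hessian. The density is integrable, so it has a unique mode $m_I(z)$. The mode solves the $C^3$ equations $x_i-f_i(x_{-i},z)=\arg\max\nu_i$ for $i\in I$. Their Jacobian is the Hessian with rescaled rows, so $m_I\in C^3$.

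Within $I$, the entry $L_{ii}$ is a smooth function of $L_i$, because $\nu_i''<0$. The entry $L_{ij}$ either vanishes identically or is a smooth function of $(L_i,L_j)$, because $\log p^{ij}$ then has a negative definite Hessian. None of these functions depends on $z$.

So $\psi(w)=\nabla_IL(m_I(z)+w\mid z)$ solves a system $D\psi=\Psi(\psi)$, $\psi(0)=0$, with $\Psi$ smooth and independent of $z$. By uniqueness for ordinary differential equations along rays, $\psi$ does not depend on $z$. This gives the translation form, and $p^0$ is blind by Theorem 1. ∎

### A.6 Adding a root to a blind law

**Lemma 6 (Root extension).** *Let $P$ be the law of $(X,V)$, where $X$ is scalar and $V=m(X)+W$. Suppose $m\in C^3$, the vector $W$ is blind and independent of $X$, and every pair $(X,V_j)$ is blind. Then $P$ is blind under either of these conditions:*

*(A) $X$ is a sink of $P$.*

*(B) Every triple $(X,V_j,V_k)$ is blind.*

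*Proof. Reduction.* Call $j$ *moving* if $m_j$ is nonconstant. A block of $W$ with no moving coordinate is independent of everything else, so discard it. We may assume that at least two coordinates of $W$ remain. Now $P$ has one block: the block of $X$ contains all moving coordinates, and hence all the remaining blocks of $W$.

For moving $j$, the variable $W_j$ is special by Lemma 2. The marginals of an exceptional pair are not special, by (10) and Lemma 1. By Theorem 1, each block of $W$ is therefore Gaussian or a gamma tree, possibly with a single coordinate.

If some block is Gaussian, Lemma 2 makes $X$ Gaussian. The non-Gaussian pairs of Lemma 2 have non-Gaussian marginals, again by (10) and Lemma 1. So all moving pairs are Gaussian. Then $m$ is affine and all blocks are Gaussian, so $P$ is Gaussian.

Otherwise, after affine changes of coordinates and identification of the grounds, $W$ is a gamma forest. Call two edges *neighbours* if they share a vertex other than the ground. Neighbours are correlated, and the blocks of $W$ are the connected classes of this relation. Each block has at most one edge at the ground.

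*Splitting a vertex.* Say that $(X,m)$ *splits* a vertex $o$ if the moving edges are exactly the edges at $o$ and, for some $\tau=e^{\lambda X+\kappa}$, the vector $V$ arises from $W$, up to additive constants, in one of two ways.

(i) The vertex $o$ is the ground, $\tau$ is a gamma variable, and $\Gamma_o=1$ is replaced by $\tau$.

(ii) The vertex $o$ is not the ground, and $\tau/(1+\tau)\sim\operatorname{Beta}(a,\alpha_o-a)$ for some $a$. In each edge at $o$, the variable $\Gamma_o$ is replaced by either $\Gamma_o/(1+\tau)$ or $\Gamma_o\tau/(1+\tau)$.

In case (i), $\log\tau$ is an edge from a new ground to $o$. In case (ii), the two replacements are independent gamma variables, and $\log\tau$ is an edge between them. In both cases $P$ is a gamma forest up to affine maps. It therefore suffices to show that $(X,m)$ splits a vertex.

*Proof under (A).* Orient the edges as in (5). All coordinates of $P$ are sinks, and the noises of the $V_j$ are those of the $W_j$, which are already in standard form. Apply Lemma 3, and let $\tau=e^{\lambda x}$ be the exponential of the rescaled coordinate $x$.

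In the gamma case, every edge belongs to the grounded tree. In the beta case there is a single ungrounded tree, because $L_{jk}\not\equiv0$ for all pairs. For fixed $\tau$, the conditional density of $V$ is a translate of (5), with the same exponents. Hence
$$Q=\gamma\tau+\sum_{v\ne\text{ground}}\ell_v(\tau)\,s^{[v]},$$
where $\gamma\ge0$, with $\gamma=0$ in the beta case. Each $\ell_v$ is a nonzero affine function with nonnegative coefficients. Put $\ell_{\text{ground}}=1$. Then $V$ arises from $W$ by replacing each $\Gamma_v$ by $\Gamma_v/\ell_v(\tau)$. The density of $\log\tau$ is proportional to
$$\tau^ae^{-\gamma\tau}\prod_{v\ne\text{ground}}\ell_v(\tau)^{-\alpha_v}.\tag{11}$$

Call a non-ground vertex $v$ *active* if $\ell_v$ is not a monomial, and call the ground active if $\gamma>0$. Some vertex is active, since (11) is integrable.

We claim that every moving edge $e$ contains all active vertices. Let $v=e^+$ and $w=e^-$. The conditional density of $\log\tau$ given $V_e$ is proportional to
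$$\tau^ae^{-\gamma\tau}\prod_{v'\notin\{v,w,\text{ground}\}}\ell_{v'}^{-\alpha_{v'}}\times\begin{cases}e^{-s_e\ell_v},&w\text{ is the ground},\\(\ell_w+s_e\ell_v)^{-\alpha_v-\alpha_w},&\text{otherwise}.\end{cases}$$
By Lemma 2, it is log-gamma in the first case and logit-beta in the second. In the second case $\ell_v$ and $\ell_w$ are not proportional, because $e$ is moving. So $\ell_w+s_e\ell_v$ has a negative root that varies with $s_e$. For a suitable $s_e$, this root differs from the roots of all the other factors. Lemma 1 now gives the claim in both cases.

Conversely, an edge that joins an active non-ground vertex to an inactive vertex is moving.

Suppose two vertices are active. Then the edge joining them is the only moving edge, so $W$ has one block. There are at least two edges, so this edge has a neighbour. The neighbour joins an active non-ground vertex to an inactive vertex. It is therefore moving, a contradiction.

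So there is exactly one active vertex $o$. If $o$ is not the ground, the moving edges are exactly those at $o$. Rescale $\tau$ so that $\ell_o\propto1+\tau$. Every other $\ell_v$ is proportional to $1$ or $\tau$, and (11) gives (ii).

If $o$ is the ground, rescale $\tau$ so that $\gamma=1$. Then $\tau$ is gamma by (11). Each block contains a moving edge, which must be its unique edge at the ground. The other endpoint $v$ of that edge has $\ell_v\propto\tau$. This gives (i).

*Proof under (B).* Fix a moving edge $j$. Consider any $k\ne j$ that is moving or is a neighbour of $j$. At least one such $k$ exists. Every block of $(W_j,W_k)$ contains a moving edge, so the proof under (A) applies to the triple $(X,V_j,V_k)$. This triple therefore splits an endpoint of $j$.

That endpoint is determined by $m_j$. It is the ground if $m_j$ is affine, the head if $m_j$ is strictly concave, and the tail if $m_j$ is strictly convex. It is thus the same vertex $o$ for every $k$.

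The variable $\tau$ can also be taken to be the same for every $k$. The second derivative of the log-density of $X$ equals $-\lambda^2\tau$ in case (i) and $-\alpha_o\lambda^2\tau/(1+\tau)^2$ in case (ii). This determines $\tau$, up to inversion in case (ii). Inversion only exchanges the two replacements.

Every moving edge therefore contains $o$ and has the required form. If $o$ is not the ground, every other edge at $o$ is a neighbour of $j$, and its triple shows that it is moving. If $o$ is the ground, every edge at $o$ is moving, because its block contains a moving edge and has only one edge at $o$. So $(X,m)$ splits $o$. ∎

### A.7 Proof of Theorem 2

**The bound.** We prove the statement for families, by induction on $d$. It is immediate for $d\le2$. Let $d\ge3$, and suppose $\rho>2/3$.

Let $\rho_i$ be the fraction of compatible orders among those that start with $i$, so that $\rho=\frac1d\sum_i\rho_i$. If $\rho_i>0$, then $p/p_{\{i\}}$ is a family in $d-1$ coordinates with covariates $(z,x_i)$, and its fraction of compatible orders is $\rho_i$. By induction, $\rho_i=1$ or $\rho_i\le2/3$. Call $i$ *free* if $\rho_i=1$. At least one index is free.

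If three indices are free, every ordered pair ends some compatible order, and Lemma 5 shows that $p$ is blind. So assume that at most two are free. If some $\rho_j$ were zero, then
$$\rho\le\frac{2+\frac23(d-3)}{d}=\frac23.$$
Hence every $j$ starts some compatible order.

Fix a free index $i$. We claim that exchanging $i$ with its immediate predecessor $k$ preserves compatibility. Let $S$ be the set of variables before $k$. Compatibility makes $i$ a sink of $p_{S\cup\{k,i\}}$ and $k$ a sink of $p_{S\cup\{k\}}$. Since $i$ is free, $k$ is also a sink of $p_{S\cup\{k,i\}}$. Lemma 4, applied to $p_{S\cup\{k,i\}}/p_S$, gives the claim.

By repeated exchanges, for every $j\ne i$ some compatible order starts with $j,i$. So every family $p_{\{i,j\}}$ is blind.

Translate coordinate $i$ so that its law does not depend on $z$, and call it $X$. Lemma 5, applied to the blind family $p/p_{\{i\}}$, writes the other coordinates as $m(X,z)+W$, with $W$ blind and independent of $X$. Lemma 4, applied to each pair $\{i,j\}$, shows that $\partial_xm_j$ does not depend on $z$. After a further $C^3$ translation the covariates disappear, and we are in the setting of Lemma 6.

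Suppose $p$ is not blind. By Lemma 6(B), some triple $\{i,j,k\}$ is not blind. If a compatible order placed $i$ after both $j$ and $k$, then $i$ would be a sink of a marginal containing this triple. By Lemma 6(A) that marginal would be blind, and so would the triple. Thus all orders with $i$ after both $j$ and $k$ are incompatible. They make up one third of all orders, which contradicts $\rho>2/3$.

**Sharpness.** Let $V_1$ be standard logistic, and set
$$V_j=\log(1+e^{V_1})+U_j,\qquad j=2,3,$$
where $V_1,U_2,U_3$ are independent and $\Pr(U_j>u)=(1+e^u)^{-2}$. Each pair $(V_1,V_j)$ is a gamma tree with two edges, and $V_2$ and $V_3$ are independent given $V_1$. So the orders $123$, $132$, $213$ and $312$ are compatible.

The conditional density of $V_1$ given the other two variables is proportional to
$$s_1(1+s_1)^2(1+s_1+s_2)^{-3}(1+s_1+s_3)^{-3}.$$
Its score has poles on three vertical lines when $s_2\ne s_3$, and on two when $s_2=s_3$. These densities are not all translates of one density, so $V_1$ is not a sink. Hence $\rho=4/6$. Adding $d-3$ independent Gaussian variables gives $\rho=2/3$ in dimension $d$. ∎

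## B Related Works

**Identifiability of ANMs.** The differential-equation approach to reversible pairs is due to Hoyer et al. (2009), and their example with Gumbel noise is a grounded gamma tree with two edges. The three special noise types were identified by Zhang and Hyvärinen (2009), and we claim no novelty for that list. Reducing a multivariate question to pairs by conditioning follows Peters et al. (2014).

The closest multivariate result is that of Rothenhäusler et al. (2018). Their Theorem 2.4 implies a gap at $1/2$ for partially linear additive models with Gaussian noise. Our Theorem 2 allows interactions and non-Gaussian noise, and the sharp constant then rises to $2/3$. To our knowledge, Theorems 1 and 2 are new for $d\ge3$.

**Characterizations of distributions.** Bivariate laws whose conditionals are location families were studied by Narumi in 1923. Arnold et al. (1999) survey this subject. They also treat the laws with gamma and second-kind beta conditionals whose logarithms are the pairs (4).

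Proposition 1 rests on the independence of the sum and ratio of gamma variables, the property characterized by Lukacs (1955). Ungrounded stars are log-ratios of Dirichlet vectors, and they include the logistic laws of Malik and Abraham (1973). Geiger and Heckerman (1997) characterize Dirichlet *priors* by parameter independence under both orders of two discrete variables, whereas Theorem 1 concerns the law of the observed variables.

**Proof techniques.** Step 1 of Lemma 2 is the standard argument for Levi-Civita functional equations. Building a tree from pairwise non-crossing binary coordinates, as in Theorem 1, goes back to Buneman (1971).
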